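# On Proportional Bregman-Type Distances and the UMD Property

Claude

*Autonomous unpublished manuscript*

**Abstract** Each convex representation of a maximally monotone operator induces a Bregman-type distance. We ask when two different distances of one operator can be proportional or, equivalently, when an operator and a multiple of it can generate the same distance. For everywhere defined point-to-point operators with dense range and real-valued representations, we prove that this is possible exactly in UMD Banach spaces. In the same setting, the linear changes of the operator that preserve a distance form an R-bounded set, and in a UMD space every R-bounded set of perturbations occurs after rescaling. The main tool is a renorming of UMD spaces that makes small martingale transforms contractive about every initial point. We also describe the operators of this class that generate a classical Bregman distance in a reflexive space.

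## 1 Introduction

This paper is concerned with what a Bregman-type distance remembers of the operator that generates it. Let $X\ne\{0\}$ be a real Banach space and $S:X\to X^*$ a maximally monotone operator. Burachik and Martínez-Legaz [5] attach to each convex representation $h$ of $S$ the distance
$$\mathcal D_S^h(x,y):=h(x,Sy)-\langle x,Sy\rangle. \tag{1.1}$$
The classical Bregman distance $D_f$ is the case $S=\nabla f$, $h(x,v)=f(x)+f^*(v)$. Coercivity properties, envelopes and proximity operators of these distances were later studied in [3, 4].

By [5, Remark 4.2], $D_f$ determines $\nabla f$ up to an additive constant. The distances (1.1) behave differently. For the identity of a Hilbert space, the classical distance is $\frac12\|x-y\|^2$, while the Fitzpatrick function gives $\frac14\|x-y\|^2$ [5, Proposition 3.15]. Thus one operator has two proportional distances or, after rescaling, $I$ and $2I$ generate the same distance. In which spaces can a distance forget the scale of its operator?

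We answer this question for *regular pairs* $(S,h)$, meaning that $S$ is point-to-point, everywhere defined and has dense range, and that $h$ is real-valued. The scale can be lost if and only if $X$ is a UMD space, that is, $X$-valued martingale differences are unconditional (Theorem 4.6). So it can be lost in $L^p$ for $1<p<\infty$, but never in the uniformly convex non-UMD spaces of [2].

More generally, consider the invertible linear maps $M$ for which $MS$ generates $\mathcal D_S^h$. They always form an R-bounded set, and in a UMD space this is the only restriction on small perturbations of the identity (Theorem 4.5). For classical distances with real-valued $f$ and $f^*$ the answer is different: loss of scale characterizes Hilbert spaces up to isomorphism (Theorem 5.3).

The closest earlier result is due to Kalton, Konyagin and Veselý [12], who characterized the quadratic forms that are differences of continuous convex functions. The necessity of UMD follows quickly from their theorem, but the sufficiency does not. We need a convex function that controls the duality product in their sense, lies above that product, and touches it along an entire maximally monotone graph. To obtain one, we show that every UMD space has an equivalent norm for which, for some $\varepsilon>0$,
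$$\mathbb E\Big|x+\sum_k\rho_kd_k\Big|^2\le \mathbb E\Big|x+\sum_kd_k\Big|^2 \tag{1.2}$$
for all $x\in X$, all martingale differences $d_k$ and all predictable $\rho_k\in[-\varepsilon,\varepsilon]$. Here the constant is one and $x$ is left unchanged.

This renorming is a UMD counterpart of Pisier's renormings for martingale type and cotype [19], especially in the form given by Wenzel [21]. Burkholder's characterization of UMD [6] uses an auxiliary function of two variables, whereas (1.2) is a property of a norm. We have not found it, or the question above, in the literature.

Section 2 collects definitions and known facts. Section 3 proves the renorming theorem, allowing operator-valued multipliers. Section 4 contains the main results, and Section 5 treats classical distances.

## 2 Preliminaries

We write $\pi(x,v):=\langle x,v\rangle$ on $X\times X^*$, and $\mathcal L(Y)$ for the bounded linear operators on a Banach space $Y$. Recall that a real-valued lower semicontinuous (lsc) convex function on a Banach space is continuous, and that a locally bounded midpoint convex function is convex and continuous.

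**Definition 2.1** For a maximally monotone operator $S$, the family $\mathcal H(S)$ consists of the convex, norm$\times$weak* lsc functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ such that $h\geq\pi$, with equality exactly on the graph of $S$.

We call $(S,h)$ a *regular pair* if $S:X\to X^*$ is point-to-point, everywhere defined and maximally monotone, its range is norm dense, and $h\in\mathcal H(S)$ is real-valued. We say that $S$ *generates* a bifunction $D$ if $D=\mathcal D_S^g$ for some $g\in\mathcal H(S)$.

**Fact 2.2** (See [9, 18].)

(i) If $g\ge\pi$ is convex, then the set $\{g=\pi\}$ is monotone.

(ii) An everywhere defined point-to-point monotone operator $S$ is maximally monotone if and only if it is norm-to-weak* continuous. In that case the smallest element of $\mathcal H(S)$ is the Fitzpatrick function
$$\mathcal F_S(x,v)=\langle x,v\rangle+\sup_z\langle z-x,v-Sz\rangle.$$

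**Remark 2.3** (a) Let $f:X\to\mathbb R$ be convex, continuous and Gâteaux differentiable, with $f^*$ real-valued. We call such an $f$ *admissible*, and put $h_f(x,v):=f(x)+f^*(v)$. The pair $(\nabla f,h_f)$ is regular, the range being dense by the Brøndsted–Rockafellar theorem. Its distance is
$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle.$$
Half the square of any equivalent smooth norm is admissible.

(b) Let $S:X\to X^*$ be maximally monotone, $h\in\mathcal H(S)$ real-valued and $v\in X^*$. Since $\mathcal F_S(0,\cdot)\le h(0,\cdot)$ is bounded above near $v$, there are $\delta,C>0$ with
$$\langle z,Sz-v\rangle\ge\delta\|z\|-C\quad\text{for all }z\in X. \tag{2.1}$$
If $X$ is reflexive, then $v$ lies in the range of $S$ by [20, Proposition 2]. So in reflexive spaces $S$ is automatically onto.

(c) Real-valuedness cannot be dropped from Theorem 4.6. Every separable reflexive space carries an injective, symmetric, monotone linear operator $A:X\to X^*$, and its range is dense. Its classical distance $\frac12\langle x-y,A(x-y)\rangle$ is twice its Fitzpatrick distance.

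All probability spaces below are finite, and $\|\xi\|_2:=(\mathbb E\|\xi\|^2)^{1/2}$. Given a filtration $(\mathcal A_k)_{k=0}^n$, a *difference sequence* $(d_k)_{k=1}^n$ consists of $\mathcal A_k$-measurable vectors with $\mathbb E(d_k\mid\mathcal A_{k-1})=0$. A sequence $(B_k)$ is *predictable* if each $B_k$ is $\mathcal A_{k-1}$-measurable. We denote independent uniform signs by $r_k$.

**Definition 2.4** The space $X$ is *UMD* if there is a constant $\beta$ such that
$$\Big\|\sum\epsilon_kd_k\Big\|_2\le\beta\Big\|\sum d_k\Big\|_2$$
for all $X$-valued difference sequences and all signs $\epsilon_k$. From now on $\beta\ge1$ denotes the least such constant.

For $\mathcal T\subset\mathcal L(X)$, let $\mathcal R(\mathcal T)$ and $\kappa(\mathcal T)$ be the least constants in $[0,+\infty]$ for which
$$\Big\|\sum r_kB_kx_k\Big\|_2\le\mathcal R(\mathcal T)\Big\|\sum r_kx_k\Big\|_2,\qquad \Big\|\sum B_kd_k\Big\|_2\le\kappa(\mathcal T)\Big\|\sum d_k\Big\|_2 .$$
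In the first inequality $B_k\in\mathcal T$ and $x_k\in X$ are arbitrary. In the second, $(d_k)$ is any difference sequence and $(B_k)$ is any predictable $\mathcal T$-valued sequence. The set $\mathcal T$ is *R-bounded* if $\mathcal R(\mathcal T)<\infty$.

**Fact 2.5** (See [10, Chapter 4] and [11, Chapters 6–8].)

(i) UMD spaces are reflexive, and on a UMD space or its dual, taking adjoints preserves R-boundedness. In any space, finite unions and sums of R-bounded sets are R-bounded, and $\mathcal R(\{\rho I:|\rho|\le1\})=1$.

(ii) In a UMD space, $\kappa(\mathcal T)\le\beta^2\mathcal R(\mathcal T)$. (Insert random signs, use the R-bound pointwise, and remove the signs.)

(iii) There is no constant $C$ such that $\mathbb E|\sum\epsilon_kd_k|\le C\,\mathbb E|\sum d_k|$ for all real difference sequences and all signs.

(iv) For sums $\xi=\sum r_kx_k$, the quantities $\mathbb E\|\xi\|$ and $\|\xi\|_2$ are comparable with universal constants. Hence, by the Paley–Zygmund inequality, $\mathbb P(\|\xi\|\ge\frac12\mathbb E\|\xi\|)\ge c_0$ for a universal $c_0>0$.

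(v) A space of type 2 and cotype 2 is isomorphic to a Hilbert space [13]. So is a space $Y$ for which the unit ball of $\mathcal L(Y)$ is R-bounded [1, Proposition 1.13].

**Fact 2.6** If $\pi$ is a difference of two continuous convex functions on $X\times X^*$, then $X$ is UMD.

Indeed, by [12, Theorem 2.12], a continuous quadratic form is such a difference exactly when its symmetric operator is a UMD operator. For $\pi$ that operator is $(x,v)\mapsto\frac12(v,x)$, which is an isomorphic embedding.

## 3 A Renorming of UMD Spaces

Throughout this section, $\mathcal T\subset\mathcal L(X)$ contains $0$.

**Definition 3.1** A *$\mathcal T$-pair* is a pair of random vectors
$$\xi=x+\sum d_k,\qquad \zeta=x+\sum B_kd_k,$$
where $x\in X$, $(d_k)$ is a difference sequence and $(B_k)$ is predictable and $\mathcal T$-valued. A norm $|\cdot|$ is *$\mathcal T$-contractive* if $\mathbb E|\zeta|^2\le\mathbb E|\xi|^2$ for every $\mathcal T$-pair.

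### 3.1 An Inequality for Signed Measures

Contractivity is a system of linear inequalities in the unknown function $|\cdot|^2$, and we solve it by duality. (See [8] for a general duality theory of inequalities of this kind.) Let $\mathcal K$ be the convex cone generated by the finitely supported signed measures $\operatorname{law}(\xi)-\operatorname{law}(\zeta)$, where $(\xi,\zeta)$ is a $\mathcal T$-pair.

The difficulty is that an output of one transform may cancel an input of another, so arbitrarily long chains of transforms must be controlled. We do this with forward and backward martingales of a Markov chain, an idea that comes from Lyons and Zheng [15] and from Naor, Peres, Schramm and Sheffield [17].

**Lemma 3.2** *Let $X$ be UMD and assume that $\theta:=2\beta^2\kappa(\mathcal T)<1$. Then every $m\in\mathcal K$ satisfies*
$$\int\|x\|^2\,dm^-\le(1-\theta)^{-2}\int\|x\|^2\,dm^+ .$$

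*Proof* We may assume that $m=\mu-\nu\neq0$, where
$$\mu=\sum_{a\in A}p_a\operatorname{law}(\xi_a),\qquad \nu=\sum_{a\in A}p_a\operatorname{law}(\zeta_a).$$
Here $p$ is a strictly positive probability on a finite set $A$, and $(\xi_a,\zeta_a)$ is a $\mathcal T$-pair with data $x_a,d_k^a,B_k^a$. After padding with zeros and taking products, all the pairs are defined on one space $(\Omega,P)$ without null points, with one filtration $(\mathcal A_k)_{k=0}^n$.

*Step 1: a Markov chain.* Let $\gamma$ be the probability on $X\times X$ obtained by placing $\mu\wedge\nu$ on the diagonal and adding $(m^-\otimes m^+)/m^+(X)$. Its marginals are $\nu$ and $\mu$. Its off-diagonal part has marginals $m^-$ and $m^+$.

By sampling conditionally on the two coordinates of $\gamma$, we get random elements $(a,\omega')$ and $(b,\omega)$, each of law $p\otimes P$, such that $(\zeta_a(\omega'),\xi_b(\omega))$ has law $\gamma$. Fix $N\ge2$ and take an independent uniform *label* $j\in\mathbb Z_N$. Put $j^+:=j$ if $\zeta_a(\omega')=\xi_b(\omega)$, and $j^+:=j+1$ otherwise.

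Let $\Sigma:=A\times\mathbb Z_N$, let $\sigma$ be the product of $p$ and the uniform law, and let $\Gamma$ be the law of $((a,j),\omega',(b,j^+),\omega)$. Both marginals of $\Gamma$ on $\Sigma\times\Omega$ equal $\sigma\otimes P$. Hence its density $Q$ with respect to $(\sigma\otimes P)^{\otimes2}$ has mean one in either pair of variables when the other pair is fixed.

Consider random variables $s_i=(a_i,j_i)\in\Sigma$ and $\omega_i,\omega_i',\omega_i''\in\Omega$, for $1\le i\le N$, with joint weights
$$\prod_{i=1}^N\sigma(s_i)P(\omega_i)P(\omega_i')P(\omega_i'')\ \prod_{i=1}^{N-1}Q(s_i,\omega_i',s_{i+1},\omega_{i+1}).$$
Let $\mathcal P_i$ be generated by $s_i$, $\omega_i$ and all variables of index less than $i$. Let $\mathcal G_i$ be generated by $s_i$, $\omega'_i$ and all variables of index greater than $i$. Let $\mathcal P_{N+1}=\mathcal G_0$ be the full $\sigma$-algebra. Then $(\mathcal P_i)$ increases and $(\mathcal G_i)$ decreases. Summing out variables from the right, from the left, or from both sides shows that the weights define a probability and that:

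(P1) $(\omega_i',\omega_i'')$ has law $P\otimes P$ and is independent of $\mathcal P_i$;

(P2) $(\omega_i,\omega_i'')$ has law $P\otimes P$ and is independent of $\mathcal G_i$;

(P3) $(s_i,\omega_i',s_{i+1},\omega_{i+1})$ has law $\Gamma$ for $i<N$.

*Step 2: comparison of the two time directions.* Let $Y:=\ell^2(\mathbb Z_N;X)$, with coordinate embeddings $\iota_j:X\to Y$. Summing over coordinates, we see that the inequalities defining $\beta$ and $\kappa(\mathcal T)$ hold in $Y$ with the same constants, the operators acting coordinatewise.

For $s=(a,j)$ put $\Phi_s:=\iota_j(\xi_a-x_a)$ and $\Psi_s:=\iota_j(\zeta_a-x_a)$. These are mean zero functions on $\Omega$. Define
$$U:=\sum_i\Phi_{s_i}(\omega_i),\quad U':=\sum_i\Phi_{s_i}(\omega'_i),\quad U'':=\sum_i\Phi_{s_i}(\omega''_i),\quad W:=\sum_i\Psi_{s_i}(\omega'_i).$$

Between $\mathcal P_i$ and $\mathcal P_{i+1}$ insert the $\sigma$-algebras $\mathcal P_i\vee(\omega_i')^{-1}\mathcal A_k$, $0\le k\le n$. By (P1), $U'$ is the sum of the martingale differences $\iota_{j_i}d_k^{a_i}(\omega_i')$, and $W$ is its transform by the predictable operators $B_k^{a_i}(\omega'_i)$. Thus $\|W\|_2\le\kappa(\mathcal T)\|U'\|_2$.

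Next we use the standard decoupling argument (see [16, Section 6]). Between $\mathcal P_i$ and $\mathcal P_{i+1}$ insert instead the $\sigma$-algebra generated by $\mathcal P_i$ and the unordered pair $\{\omega_i',\omega_i''\}$. By (P1), the vectors
$$\tfrac12\big(\Phi_{s_i}(\omega_i'')+\Phi_{s_i}(\omega_i')\big),\qquad \tfrac12\big(\Phi_{s_i}(\omega_i'')-\Phi_{s_i}(\omega_i')\big)\qquad(i=1,\dots,N)$$
form, in this order, a difference sequence. Its sum is $U''$, and its alternating sum is $U'$. Thus $\|U'\|_2\le\beta\|U''\|_2$.

The same argument along $\mathcal G_N\subset\dots\subset\mathcal G_0$, using (P2), gives $\|U''\|_2\le\beta\|U\|_2$. Altogether,
$$\|W\|_2\le\tfrac\theta2\|U\|_2. \tag{3.1}$$

*Step 3: telescoping.* Put $z_i:=\xi_{a_i}(\omega_i)$ and $y_i:=\zeta_{a_i}(\omega_i')$. Split $\{1,\dots,N\}$ into *blocks*, the maximal intervals on which $j_i$ is constant. Almost surely, $i$ and $i+1$ lie in the same block exactly when $y_i=z_{i+1}$. The label increases by one at each change and changes at most $N-1$ times, so different blocks have different labels.

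Let $V_{\rm in}$ be the sum of $\iota_{j_i}z_i$ over the first indices of the blocks, and $V_{\rm out}$ the sum of $\iota_{j_i}y_i$ over the last indices. Then
$$W-U=\sum_i\iota_{j_i}(y_i-z_i)=V_{\rm out}-V_{\rm in},$$
so we may define
$$Z:=V_{\rm out}+U=V_{\rm in}+W.$$

We claim that $\|V_{\rm out}\|_2\le\|Z\|_2$. Let $E_{ij}\in\mathcal G_i$ be the event that $i$ is the last index of a block with label $j$. On $E_{ij}$, the $j$th coordinate of $V_{\rm out}$ is $y_i$, which is $\mathcal G_i$-measurable. On the same event, the $j$th coordinate of $U$ equals that of $\sum_{l\le i}\Phi_{s_l}(\omega_l)$. This sum has conditional expectation zero given $\mathcal G_i$, by (P2) and the inclusions $\mathcal G_i\subset\mathcal G_l$. Jensen's inequality yields
$$\mathbb E\,\mathbf 1_{E_{ij}}\|V_{\rm out}(j)\|^2\le\mathbb E\,\mathbf 1_{E_{ij}}\|Z(j)\|^2 .$$
For fixed $j$ the events $E_{ij}$ are disjoint, and $V_{\rm out}(j)=0$ off their union. Summing over $i$ and $j$ proves the claim.

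It follows that $\|U\|_2\le2\|Z\|_2$. By (3.1), $\|Z\|_2\le\|V_{\rm in}\|_2+\theta\|Z\|_2$, and therefore
$$\|V_{\rm out}\|_2^2\le(1-\theta)^{-2}\|V_{\rm in}\|_2^2 .$$
By (P3) and the choice of $\gamma$,
$$\|V_{\rm out}\|_2^2\ge(N-1)\int\|x\|^2dm^-,\qquad \|V_{\rm in}\|_2^2=\int\|x\|^2d\mu+(N-1)\int\|x\|^2dm^+ .$$
Divide by $N-1$ and let $N\to\infty$. □

### 3.2 The New Norm

**Theorem 3.3** *Let $X$ be UMD, $0\in\mathcal T\subset\mathcal L(X)$ and $\theta:=2\beta^2\kappa(\mathcal T)<1$. There is a $\mathcal T$-contractive norm with $\|x\|\le|x|\le(1-\theta)^{-1}\|x\|$ for all $x\in X$.*

*Proof* Put $K:=(1-\theta)^{-2}$. On the vector space of finitely supported signed measures on $X$, the functional
$$q(m):=\sum_x\|x\|^2\max\{Km(\{x\}),m(\{x\})\}=K\int\|x\|^2dm^+-\int\|x\|^2dm^-$$
is sublinear. By Lemma 3.2 it is nonnegative on $\mathcal K$. Hence $\tilde q(m):=\inf_{c\in\mathcal K}q(m+c)\ge-q(-m)$ is finite and sublinear.

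By the Hahn–Banach theorem there is a linear functional $L\le\tilde q$. Then $L\le q$, and $L\ge0$ on $\mathcal K$. So $\phi(x):=L(\delta_x)$, where $\delta_x$ is the unit mass at $x$, satisfies
$$\|x\|^2\le\phi(x)\le K\|x\|^2,\qquad \mathbb E\phi(\zeta)\le\mathbb E\phi(\xi)\ \text{ for all $\mathcal T$-pairs}. \tag{3.2}$$

For each $t\neq0$, the function $x\mapsto t^{-2}\phi(tx)$ also satisfies (3.2). Average these functions with an invariant mean on the abelian group $\mathbb R\setminus\{0\}$. The result $\psi$ satisfies (3.2) and $\psi(tx)=t^2\psi(x)$.

Taking one symmetric difference and $B_1=0$ in (3.2) shows that $\psi$ is midpoint convex. Being locally bounded, it is convex. Thus $|\cdot|:=\sqrt\psi$ is the Minkowski functional of the convex symmetric set $\{\psi\le1\}$, and it is the required norm. □

**Proposition 3.4** *If $\pm\varepsilon I\in\mathcal T$ for some $\varepsilon>0$, then every $\mathcal T$-contractive norm is uniformly convex and uniformly smooth.*

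*Proof* Let $\mathcal C$ be the set of convex $\varphi:\mathbb R\to\mathbb R$ such that
$$\mathbb E\varphi\Big(t+\varepsilon\sum\epsilon_kd_k\Big)\le\mathbb E\varphi\Big(t+\sum d_k\Big)$$
for all $t$, all signs and all real difference sequences. It contains the functions $t\mapsto|x+tu|^2$. It is stable under pointwise limits, positive multiples, affine changes of variable and addition of affine functions.

Every $\varphi\in\mathcal C$ is differentiable. Otherwise, rescaling at a corner would put $t\mapsto|t|$ in $\mathcal C$, contrary to Fact 2.5(iii).

Moreover, if $\varphi\in\mathcal C$ is constant on a nondegenerate interval, then it is constant. If not, after an affine change of variable its set of minimizers contains $[0,1]$ and has left endpoint $0$. Let $t\in\,]0,1[$, let $t+d_1$ take the values $0$ and $1$, and take $\epsilon_1=-1$. The defining inequality forces $t-\varepsilon(1-t)$ to be a minimizer. For small $t$ this number is negative, a contradiction.

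Suppose that the norm is not uniformly convex. There are unit vectors with $|x_n-y_n|\ge\delta>0$ and $|x_n+y_n|\to2$. By the Arzelà–Ascoli theorem, a subsequence of the functions $|x_n+t(y_n-x_n)|^2$ converges to some $\varphi\in\mathcal C$. Then $\varphi=1$ on $[0,1]$, while $\sqrt{\varphi(t)}\ge\delta|t|-1$. This is impossible.

Suppose that the norm is not uniformly smooth. There are unit vectors $x_n,u_n$, numbers $t_n\downarrow0$ and $c>0$ such that
$$|x_n+tu_n|+|x_n-tu_n|-2\ge ct$$
for $t=t_n$, and hence, by convexity, for all $t\ge t_n$. A subsequential limit of $|x_n+tu_n|^2$ then belongs to $\mathcal C$ and has a corner at $0$. This is also impossible. □

**Remark 3.5** In $L^p$, $1<p<\infty$, the usual norm satisfies the analogue of (1.2) with exponent $p$ and $\varepsilon=1/(p^*-1)$, where $p^*=\max\{p,p/(p-1)\}$. This is implicit in Burkholder's proof of his sharp inequality [7], because his special function vanishes at $(x,(p^*-1)x)$. In general the given norm must be changed, even in dimension two, by Proposition 3.4.

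## 4 Operators Generating the Same Distance

**Definition 4.1** For a regular pair $(S,h)$, let $\Lambda(S,h)$ be the set of $\lambda>0$ such that $S$ generates $\lambda\mathcal D_S^h$. Let $\mathcal M(S,h)$ be the set of invertible $M\in\mathcal L(X^*)$ such that $MS$ is maximally monotone and generates $\mathcal D_S^h$.

### 4.1 Reduction to Convexity

For $M\in\mathcal L(X^*)$ write
$$h^M(x,v):=h(x,v)+\langle x,(M-I)v\rangle.$$

**Lemma 4.2** *Let $(S,h)$ be a regular pair.*

(a) *For $\lambda>0$, we have $\lambda\in\Lambda(S,h)$ if and only if $\lambda^{-1}I\in\mathcal M(S,h)$.*

(b) *If $M\in\mathcal M(S,h)$, then $h^M$ is convex.*

(c) *If $X$ is reflexive, $M$ is invertible and $h^M$ is convex, then $M\in\mathcal M(S,h)$.*

*Proof* (a) The formula $g'(x,w):=\lambda^{-1}g(x,\lambda w)$ defines a bijection from $\mathcal H(S)$ onto $\mathcal H(\lambda^{-1}S)$, and $\mathcal D^{g'}_{\lambda^{-1}S}=\lambda^{-1}\mathcal D_S^g$.

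(b) Let $\mathcal D_{MS}^g=\mathcal D_S^h$. The lsc convex function $(x,v)\mapsto g(x,Mv)$ agrees with the continuous function $h^M$ on the dense set $X\times S(X)$. By lower semicontinuity it is at most $h^M$ everywhere. So it is real-valued, hence continuous, hence equal to $h^M$.

(c) The function $g(x,w):=h^M(x,M^{-1}w)$ is convex and continuous. By reflexivity it is norm$\times$weak* lsc. Also
$$(g-\pi)(x,w)=(h-\pi)(x,M^{-1}w).$$
Thus $g\ge\pi$, with equality exactly on the graph of $MS$. By Fact 2.2(i), $MS$ is monotone. It is norm-to-weak continuous, and so it is maximal by Fact 2.2(ii). The displayed identity gives $\mathcal D^g_{MS}=\mathcal D^h_S$. □

**Proposition 4.3** *In any Banach space, $\mathcal M(S,h)$ is R-bounded for every regular pair $(S,h)$.*

*Proof* Choose $\delta,C>0$ with $|h(x,v)|\le C$ whenever $\|x\|,\|v\|\le\delta$. Fix $B_1,\dots,B_n\in\mathcal M(S,h)-I$. Let $(d_k,e_k)$ be an $X\times X^*$-valued difference sequence with partial sums $z_k$, where $z_0=0$. Lemma 4.2(b) and Jensen's inequality give
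$$-\mathbb E\langle d_k,B_ke_k\rangle\le\mathbb Eh(z_k)-\mathbb Eh(z_{k-1}).$$

Assume that $\|\sum e_k\|_\infty\le\delta$. Let $(d_k)$ be the martingale differences of $-\xi$, where $\xi$ is any $X$-valued random vector with $\|\xi\|_\infty\le\delta/2$. Summing over $k$ yields $\mathbb E\langle\xi,\sum B_ke_k\rangle\le2C$. Taking the supremum over $\xi$ and using homogeneity, we obtain
$$\mathbb E\Big\|\sum B_ke_k\Big\|\le C_1\Big\|\sum e_k\Big\|_\infty,\qquad C_1:=4C/\delta^2, \tag{4.1}$$
for every $X^*$-valued difference sequence.

Now let $\mathbb E\|\sum r_kv_k\|\le1$, so that $\|v_k\|\le1$ for all $k$. For $b>0$, let $\tau$ be the first $k$ with $\|\sum_{l\le k}r_lv_l\|>b$, and let $\tau=\infty$ if there is none. Doob's inequality gives $\mathbb P(\tau<\infty)\le1/b$. The differences $e_k:=\mathbf 1_{\{\tau\ge k\}}r_kv_k$ satisfy $\|\sum e_k\|_\infty\le b+1$. So (4.1) gives, for $t>0$,
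$$\mathbb P\Big(\Big\|\sum r_kB_kv_k\Big\|\ge t\Big)\le\frac1b+\frac{C_1(b+1)}t .$$
Choose $b$ and $t$, depending only on $C_1$, so that the right side is less than $c_0$. By Fact 2.5(iv), $\mathbb E\|\sum r_kB_kv_k\|\le2t$. Hence $\mathcal M(S,h)-I$ is R-bounded, and so is $\mathcal M(S,h)$. □

### 4.2 A Characterization of UMD Spaces

The next proof uses a martingale envelope of Burkholder's type, as in [12, Lemma 2.4]. Contractivity of the norm is what keeps the envelope above $\pi$.

**Proposition 4.4** *Let $X$ be reflexive and $0\in\mathcal T\subset\mathcal L(X)$. Let $|\cdot|$ be an equivalent smooth $\mathcal T$-contractive norm, and put $f:=\frac12|\cdot|^2$ and $J:=\nabla f$. There is $h\le h_f$ such that $(J,h)$ is a regular pair and $(x,v)\mapsto h(x,v)-\langle Bx,v\rangle$ is convex for every $B\in\mathcal T$.*

*Proof* Define
$$h(x,v):=\inf\ \mathbb E\Big[f\Big(x+\sum d_k\Big)+f^*\Big(v+\sum e_k\Big)-\sum\langle B_kd_k,e_k\rangle\Big].$$
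The infimum is over all $X\times X^*$-valued difference sequences $(d_k,e_k)$ and all predictable $\mathcal T$-valued $(B_k)$. The zero sequence gives $h\le h_f$.

For a lower bound, write $\xi=x+\sum d_k$, $\zeta=x+\sum B_kd_k$ and $\eta=v+\sum e_k$. Contractivity, the Fenchel–Young inequality and orthogonality of martingale differences give
$$\mathbb Ef(\xi)+\mathbb Ef^*(\eta)\ge\mathbb Ef(\zeta)+\mathbb Ef^*(\eta)\ge\mathbb E\langle\zeta,\eta\rangle=\langle x,v\rangle+\mathbb E\sum\langle B_kd_k,e_k\rangle .$$
Hence $\pi\le h\le h_f$.

Fix $B\in\mathcal T$ and $(d,e)\in X\times X^*$. Start with the difference $\pm(d,e)$, each sign having probability $1/2$, and with the multiplier $B$. On the two halves of the probability space, continue with nearly optimal sequences for $(x+d,v+e)$ and $(x-d,v-e)$, respectively. This shows that
$$h(x,v)\le\tfrac12h(x+d,v+e)+\tfrac12h(x-d,v-e)-\langle Bd,e\rangle .$$
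This inequality says exactly that $h(x,v)-\langle Bx,v\rangle$ is midpoint convex. That function is locally bounded, so it is convex and continuous.

Taking $B=0$, we see that $h$ is convex and continuous, hence weakly lsc. The set $\{h=\pi\}$ is monotone by Fact 2.2(i). It contains $\{h_f=\pi\}$, which is the graph of $J$. By maximality the two sets coincide, and so $h\in\mathcal H(J)$. Finally, $J$ is onto by Remark 2.3(b). □

**Theorem 4.5** *Let $X$ be UMD and $\mathcal B\subset\mathcal L(X^*)$. The following are equivalent.*

(i) *$\mathcal B$ is R-bounded.*

(ii) *There are a regular pair $(S,h)$ and $\varepsilon>0$ such that $I+\varepsilon\mathcal B\subset\mathcal M(S,h)$.*

*In (ii), $S$ can be taken to be the duality map of an equivalent uniformly convex and uniformly smooth norm.*

*Proof* Proposition 4.3 gives (ii)⇒(i). Assume (i) and identify $X^{**}$ with $X$. By Fact 2.5(i), the set
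$$\mathcal T_1:=\{-B^*:B\in\mathcal B\}\cup\{\rho I:|\rho|\le1\}$$
is R-bounded. Choose $\varepsilon>0$ with $2\beta^4\varepsilon\mathcal R(\mathcal T_1)<1$ and put $\mathcal T:=\varepsilon\mathcal T_1$.

By Fact 2.5(ii), Theorem 3.3 and Proposition 3.4, there is an equivalent $\mathcal T$-contractive norm, and it is uniformly convex and uniformly smooth. Take $(J,h)$ from Proposition 4.4. For $B\in\mathcal B$, the operator $M:=I+\varepsilon B$ is invertible because $\varepsilon\|B\|\le\varepsilon\mathcal R(\mathcal T_1)<1$. The function $h^M$ is convex because $-\varepsilon B^*\in\mathcal T$. Lemma 4.2(c) gives $M\in\mathcal M(J,h)$. □

We can now answer the question of the Introduction.

**Theorem 4.6** *For a real Banach space $X$, the following are equivalent.*

(i) *$X$ is UMD.*

(ii) *There are a regular pair $(S,h)$, a function $g\in\mathcal H(S)$ and a positive $\lambda\ne1$ such that $\mathcal D_S^g=\lambda\mathcal D_S^h$.*

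(iii) *There are a regular pair $(S,h)$ and a positive $t\neq1$ such that $tS$ generates $\mathcal D_S^h$.*

(iv) *The duality map $J$ of some equivalent uniformly convex and uniformly smooth norm has a real-valued representation $h$ for which $\Lambda(J,h)$ is a neighbourhood of $1$.*

(v) *Some equivalent norm satisfies (1.2) for some $\varepsilon>0$.*

*Proof* (i)⇒(v). Apply Theorem 3.3 and Fact 2.5 to $\mathcal T=\{\rho I:|\rho|\le\varepsilon\}$, with any $0<\varepsilon<1/(2\beta^4)$.

(v)⇒(iv). We may assume $\varepsilon<1$. By Proposition 3.4 the norm is uniformly convex and uniformly smooth, so $X$ is reflexive. Proposition 4.4 and Lemma 4.2(c) give $h$ with $tI\in\mathcal M(J,h)$ whenever $|t-1|\le\varepsilon$. Now use Lemma 4.2(a).

The implication (iv)⇒(ii) is immediate, and (ii)⇒(iii) is Lemma 4.2(a).

(iii)⇒(i). By Lemma 4.2(b), both $h$ and $h+(t-1)\pi$ are convex and continuous. Apply Fact 2.6. □

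## 5 The Case of Classical Bregman Distances

Section 4 concerns linear changes of the operator, and we do not classify nonlinear changes for general distances. For the classical distance of an admissible function on a reflexive space, every change among regular pairs turns out to be affine.

Recall that an operator $B$ has *type 2* or *cotype 2* if, respectively,
$$\Big\|\sum r_kBe_k\Big\|_2^2\le C\sum\|e_k\|^2\qquad\text{or}\qquad\sum\|Be_k\|^2\le C\Big\|\sum r_ke_k\Big\|_2^2$$
holds for some $C$ and all finite families of vectors $e_k$.

**Theorem 5.1** *Let $X$ be reflexive and $f$ admissible.*

(a) *An operator $S$ belongs to a regular pair $(S,h)$ with $\mathcal D_S^h=D_f$ if and only if $S=M\nabla f+c$, where $c\in X^*$, $M\in\mathcal L(X^*)$ is invertible, and $f(x)+f^*(v)+\langle x,(M-I)v\rangle$ is convex in $(x,v)$.*

(b) *For every such $M$, the operator $M-I$ has type 2 and cotype 2.*

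*Proof* (a) For sufficiency, take the representation $g$ of $M\nabla f$ built in the proof of Lemma 4.2(c), and put $h(x,w):=g(x,w-c)+\langle x,c\rangle$.

Conversely, let $\mathcal D_S^h=D_f$. Comparing zero sets shows that $Sx=Sy$ exactly when $\nabla f(x)=\nabla f(y)$. Both operators are onto, by Remark 2.3(b). So there is a bijection $G$ of $X^*$ with $G\circ S=\nabla f$, and
$$h(x,v)=f(x)+f^*(Gv)+\langle x,v-Gv\rangle\quad\text{for all }(x,v). \tag{5.1}$$

Let $v=\alpha v_1+(1-\alpha)v_2$ with $\alpha\in[0,1]$. Convexity of $h(x,\cdot)$ shows that
$$\langle x,\alpha Gv_1+(1-\alpha)Gv_2-Gv\rangle$$
is bounded above independently of $x$. Therefore it vanishes, and $G$ is affine. By (5.1),
$$\langle x,Gv\rangle=h(0,v)-h(x,v)+f(x)-f(0)+\langle x,v\rangle,$$
which is continuous in $v$ for each $x$. By the closed graph theorem, $G$ is continuous. Hence $G^{-1}u=Mu+c$ with $M$ bounded and invertible. Substituting $v=Mu+c$ in (5.1) gives the asserted convexity.

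(b) Put $B:=M-I$ and $\Delta\varphi(z;d):=\varphi(z+d)+\varphi(z-d)-2\varphi(z)$. Convexity in the direction $(d,-e)$ gives
$$2\langle d,Be\rangle-\Delta f(x;d)\le\Delta f^*(v;e)\quad\text{for all }x,d,v,e. \tag{5.2}$$

Choose $\delta,\ell>0$ such that $f^*$ is $\ell$-Lipschitz on the closed ball of radius $\delta$ about $0$. For $0<\|e\|\le\delta$ let $n:=\lfloor\delta/\|e\|\rfloor\ge\delta/(2\|e\|)$. The sum $\sum_{|j|<n}\Delta f^*(je;e)$ telescopes and is at most $2\ell\|e\|$. So one of its terms is at most $C\|e\|^2$, where $C:=4\ell/\delta$.

Thus the left side of (5.2) is at most $C\|e\|^2$ for all $x$ and $d$. Consequently, for every $v$,
$$f^*(v+Be)+f^*(v-Be)=\sup_{x,d}\big\{2\langle x,v\rangle-2f(x)+2\langle d,Be\rangle-\Delta f(x;d)\big\}\le2f^*(v)+C\|e\|^2 .$$
Iterating, we find that
$$\mathbb Ef^*\Big(\sum r_kBe_k\Big)\le f^*(0)+C\delta^2/2\quad\text{whenever }\sum\|e_k\|^2\le\delta^2.$$
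Since $f$ is bounded near $0$, we have $f^*(v)\ge\delta'\|v\|-C'$ for some $\delta',C'>0$. By homogeneity and Fact 2.5(iv), $B$ has type 2.

Exchanging the roles of $f$ and $f^*$ shows that $B^*\in\mathcal L(X)$ has type 2. The identity
$$\sum\langle d_k,Be_k\rangle=\mathbb E\Big\langle\sum r_kB^*d_k,\sum r_ke_k\Big\rangle$$
and the Cauchy–Schwarz inequality then show that $B$ has cotype 2. □

**Corollary 5.2** *Let $X=\ell^p$ with $1<p<\infty$ and $p\ne2$, and let $f$ be admissible. If $(S,h)$ is a regular pair with $\mathcal D_S^h=D_f$, then $S=(I+B)\nabla f+c$ with $B$ compact and $c\in X^*$.*

*Proof* Take $B=M-I$ from Theorem 5.1. If $B$ is bounded below on a closed subspace of $X^*$, then that subspace has type 2 and cotype 2, so it is isomorphic to a Hilbert space. In $X^*=\ell^{p/(p-1)}$ such a subspace is finite-dimensional. Thus $B$ is strictly singular, and strictly singular operators on this space are compact [14, Section 2.c]. □

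The last result shows that three natural strengthenings of Theorem 4.6 hold only in Hilbert spaces.

**Theorem 5.3** *For a real Banach space $X$, the following are equivalent.*

(i) *$X$ is isomorphic to a Hilbert space.*

(ii) *$\Lambda(\nabla f,h_f)\ne\{1\}$ for some admissible $f$.*

(iii) *$\Lambda(S,h)$ is unbounded for some regular pair.*

(iv) *$\mathcal M(S,h)$ has nonempty interior in $\mathcal L(X^*)$ for some regular pair.*

*Proof* In a Hilbert space take $f=\frac12\|\cdot\|^2$. The quadratic form $(h_f)^M$ is convex exactly when $\|M-I\|\le1$. By Lemma 4.2, $\mathcal M(I,h_f)$ consists of the invertible operators in this ball, and $\Lambda(I,h_f)=[\frac12,+\infty[$. So (i) implies the other three statements.

(ii)⇒(i). By Theorem 4.6, $X$ is UMD, hence reflexive. By Lemma 4.2 and Theorem 5.1(b), a nonzero multiple of the identity of $X^*$ has type 2 and cotype 2. Apply Fact 2.5(v).

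(iii)⇒(i). By Lemma 4.2, $h+(\lambda^{-1}-1)\pi$ is convex for arbitrarily large $\lambda$. So the nonnegative function $h-\pi$ is convex. Its zero set, the graph of $S$, is therefore closed and convex. Hence $S=A+c$ with $A$ bounded and linear.

By (2.1) with $v=c$, we have $\langle z,Az\rangle\ge\delta\|z\|-C$ for all $z$. Homogeneity gives $\langle z,Az\rangle\ge\delta'\|z\|^2$ for some $\delta'>0$. Thus $\langle z,Az\rangle^{1/2}$ is an equivalent Hilbert norm.

(iv)⇒(i). By Proposition 4.3, some ball of $\mathcal L(X^*)$ is R-bounded, and therefore so is the unit ball. Apply Fact 2.5(v). □
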